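# Separating Harm from Bad Luck: Sharp Bounds on the Distribution of Ex Ante Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A person who ends up worse off under a treatment may have been harmed by it, or may have taken a good gamble and lost. Bounds on realized treatment effects cannot tell these cases apart. For a randomized trial with covariates, I derive the sharp identified set for the distribution of ex ante effects, measured by willingness to pay. People may hold any private information and have different utility functions, restricted only by a range for risk aversion. Two utility functions generate the entire identified set. The sharp lower bound on the share harmed is one minus the minimum of a convex prediction loss. I give confidence limits that are valid in finite samples for any learning algorithm, and show that their $n^{-1/2}$ sampling allowance cannot be improved.

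## 1 Introduction

Evaluations of risky programs raise two questions. How many participants end up worse off? And how many were worse off when they received the program, given what they knew and how they feel about risk? The second question is the relevant one for consumer protection, take-up and political support.

Fava (2024) answers the first question with sharp covariate-adjusted bounds. In five microcredit experiments, his estimated lower bounds on the share of households that lost income range from 2.8% to 26.0%. He ends that analysis with a warning: the losses may be the ordinary downside of risky investments that were rational to make. His bounds cannot rule this out.

I address the second question. Let $T$ be everything a person knows before treatment, and let $u_T$ be her utility function. Her ex ante effect is the payment $W$ that solves

$$\mathbb E[u_T(Y(1)-W)\mid T]=\mathbb E[u_T(Y(0))\mid T].\tag{1}$$

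The object of interest is

$$\eta(\delta)=P(W<\delta),$$

so $\eta(0)$ is the share harmed ex ante. If people foresee both outcomes, $W$ is the realized effect $Y(1)-Y(0)$. If they are risk neutral and know only the covariates $X$, it is the conditional average treatment effect. I assume neither. Information, preferences and potential outcomes may be related in any way, provided that risk aversion lies in a stated range.

My main result is the sharp identified set. Although information and preferences are infinite-dimensional unknowns, the bound at each threshold solves a convex problem with four coefficients per covariate value (Theorem 1). Under risk neutrality, it amounts to replacing the zero-one loss implicit in Fava's bound with the hinge loss. I also characterize the identified set of the whole distribution of $W$ (Theorem 2). It is unchanged if everyone is required to have either the least or the most risk-averse utility in the range.

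Heterogeneous preferences matter. A treatment can be first-order stochastically dominated by the control and still harm nobody ex ante. Without a cap on risk aversion, the data are typically uninformative. A cap is unnecessary, however, if the treatment reduces nobody's risk, and I give the sharp lower bound for that case too (Theorem 3).

The second contribution is inference. The held-out loss of any fitted rule gives a finite-sample confidence limit (Theorem 4). This limit needs a small shift in $\delta$, which I show is unavoidable (Theorem 5). With finitely many covariate values, one band of Lévy width $O(n^{-1/2})$ covers all thresholds and all risk-aversion ranges at once (Theorem 6).

Work on realized effects includes Makarov (1982), Heckman, Smith and Clements (1997), Fan and Park (2010), Firpo and Ridder (2019) and Kallus (2022). Fava (2024), Semenova (2023), Ji, Lei and Spector (2026) and Du and Li (2026) develop inference with covariates. Cunha, Heckman and Navarro (2005) separate uncertainty from heterogeneity using choices and a factor model. Bergemann, Brooks and Morris (2022), Gualdani and Sinha (2024) and Rambachan (2024) analyze choice data without specifying agents' information. I know of no earlier sharp bounds on the distribution of ex ante effects when both information and individual risk preferences are unknown. Appendix A.1 identifies the ideas I borrow.

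Section 2 treats identification, Sections 3 and 4 inference, and Section 5 two examples. Section 6 concludes. The remaining proofs are in Appendix A.2.

## 2 Setup and Identification via a Convex Loss

The researcher observes $(Y,D,X)$, where $Y=DY(1)+(1-D)Y(0)$.

**Assumption 1 (Experiment).**

1. $Y(0),Y(1)\in[0,1]$.
2. $T$ and $X$ take values in Polish spaces, and $X$ is a measurable function of $T$.
3. $D$ is independent of $(T,Y(0),Y(1))$. The probability $\pi=P(D=1)$ is known and lies in $[B,1-B]$ for some $B>0$.

**Assumption 2 (Preferences).** There are known integrable functions $A^-\le A^+$ on $\mathbb R$ such that each person's utility satisfies

$$u_T'(y)\propto\exp\Big(-\int_0^yA_T\Big),\qquad A^-\le A_T\le A^+,$$

with $u_T$ increasing and $(T,y)\mapsto u_T(y)$ measurable.

Thus $A_T$ is the Arrow–Pratt coefficient of absolute risk aversion. Equation (1) has a unique solution $W\in[-1,1]$, which depends on utility only over $[-1,2]$. Constant limits on that interval are therefore allowed.

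Write $u^-$ and $u^+$ for the utilities with coefficients $A^-$ and $A^+$. Put $K=\exp\int\max(|A^-|,|A^+|)$, and scale every admissible utility so that $1\le u'\le K$. A population is *compatible* if it satisfies both assumptions and generates the observed law of $(Y,D,X)$.

For $\beta=(a^-,b^-,a^+,b^+)$ with $a^\pm\ge0$, let $v^r=a^ru^r+b^r$ for $r\in\{-,+\}$. Define

$$\ell_1(y;\beta)=\max\{0,\,v^-(y),\,v^+(y)\},\qquad \ell_0(y;\beta)=\max\{0,\,1-v^-(y),\,1-v^+(y)\}.$$

Both losses are convex and piecewise linear in $\beta$. For a *rule* $x\mapsto\beta(x)$, define

$$\begin{aligned}
R_\delta(\beta)&=\mathbb E\big[\ell_1(Y(1)-\delta;\beta(X))+\ell_0(Y(0);\beta(X))\big],\\
\widetilde R_\delta(\beta)&=\mathbb E\big[\ell_0(Y(1)-\delta;\beta(X))+\ell_1(Y(0);\beta(X))\big].
\end{aligned}$$

Each term involves one potential outcome, so both risks are identified. With infima over bounded measurable rules, set

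$$\eta_L(\delta)=1-\inf_\beta R_\delta(\beta),\qquad \eta_U(\delta)=\inf_\beta\widetilde R_\delta(\beta).\tag{2}$$

The losses involve only the two extreme utilities. The next lemma explains why that is enough.

**Lemma 1 (Sandwich).** Let $u$ be admissible, let $I$ be a compact interval, and let $v^r=a^ru^r+b^r$ with arbitrary real coefficients. There is a function $v=au+b$ such that

$$\min(v^-,v^+)\le v\le\max(v^-,v^+)\quad\text{on }I.$$

If $a^-,a^+\ge0$, one can take $a\ge0$.

I use Sion's (1958) minimax theorem in the following form. Suppose $\Phi$ is compact and convex, $\mathcal B$ is convex, and $\mathcal L$ is affine and continuous in each argument. Then $\max_\Phi\inf_{\mathcal B}\mathcal L=\inf_{\mathcal B}\max_\Phi\mathcal L$.

**Theorem 1 (Sharp bounds on ex ante harm).** For every $\delta$, every compatible population satisfies

$$\eta_L(\delta)\le P(W<\delta)\le P(W\le\delta)\le\eta_U(\delta).$$

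Each of the two outer inequalities is an equality in some compatible population with at most three types per covariate value. The identified set for $\eta(\delta)$ is an interval with closure $[\eta_L(\delta),\eta_U(\delta-)]$.

*Proof.* Fix a rule $\beta$ and a type with utility $u$ and $W\ge\delta$. Apply Lemma 1 on an interval containing $[0,1]$ and $[-\delta,1-\delta]$. The resulting $v=au+b$ satisfies $\ell_1\ge v$ and $\ell_0\ge1-v$. Hence

$$\mathbb E[\ell_1(Y(1)-\delta)+\ell_0(Y(0))\mid T]\ \ge\ 1+a\,\mathbb E[u(Y(1)-\delta)-u(Y(0))\mid T]\ \ge\ 1.$$

The loss is nonnegative for all other types. Therefore $P(W\ge\delta)\le R_\delta(\beta)$, which proves that the lower bound is valid.

For sharpness, let $\Phi$ consist of quadruples of nonnegative functions $\phi_j^r(X,Y(j))$, for $j\in\{0,1\}$ and $r\in\{-,+\}$, with $\phi_j^-+\phi_j^+\le1$. This set is convex and weakly compact in $L^2$. With coefficients evaluated at $X$, define

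$$\mathcal L(\phi,\beta)=\sum_r\mathbb E\big[\phi_1^r\,v^r(Y(1)-\delta)+\phi_0^r\,\{1-v^r(Y(0))\}\big].$$

Pointwise maximization gives $\max_\phi\mathcal L(\phi,\beta)=R_\delta(\beta)$. By the minimax theorem, some $\phi$ satisfies

$$\inf_\beta\mathcal L(\phi,\beta)=1-\eta_L(\delta).$$

This infimum is finite, while $b^r(\cdot)$ ranges over all bounded functions and $a^r(\cdot)$ over all nonnegative bounded functions. It follows that, almost surely,

$$\mathbb E[\phi_1^r\mid X]=\mathbb E[\phi_0^r\mid X]=:m^r(X),\qquad
\mathbb E[\phi_1^ru^r(Y(1)-\delta)\mid X]\ge\mathbb E[\phi_0^ru^r(Y(0))\mid X].\tag{3}$$

The infimum then equals $\mathbb E[m^-(X)+m^+(X)]$.

Now construct a population. Given $X$, a person belongs to group $r$ with probability $m^r(X)$ and then has utility $u^r$. Her two potential outcomes are independent, and $Y(j)$ has density $\phi_j^r/m^r$ relative to its observed conditional law. A third group, with utility $u^-$, receives the remaining mass in each arm. Each person knows $X$ and her group.

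This population is compatible. By (3), the first two groups have $W\ge\delta$. Hence $P(W\ge\delta)\ge1-\eta_L(\delta)$, and validity forces equality.

Exchanging $Y(1)-\delta$ and $Y(0)$ proves the statements about $P(W\le\delta)$. The supremum of $P(W<\delta)$ is therefore $\eta_U(\delta-)$. Mixtures of compatible populations are compatible, so the identified set is an interval. ∎

**Remark 1 (Comparison with covariate adjustment).** Theorem 1 of Fava (2024) writes the sharp lower bound on realized harm in a form equivalent to

$$1-\inf_s\big\{P(Y(1)>s(X))+P(Y(0)\le s(X))\big\}.$$

This is one minus the zero-one risk of guessing a person's arm from her adjusted outcome. Under risk neutrality, (2) becomes

$$\eta_L(0)=1-\inf_{s,\,\sigma>0}\frac12\,\mathbb E\left[\Big(1+\frac{Y(1)-s(X)}{\sigma(X)}\Big)_++\Big(1-\frac{Y(0)-s(X)}{\sigma(X)}\Big)_+\right].$$

This is the hinge risk for the same task, after adjusting location and scale. The usual convex relaxation of the ex post problem thus solves the ex ante problem exactly.

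Perfect foresight is admissible, so the ex ante lower bound never exceeds the ex post bound. For binary outcomes the two coincide at $\delta=0$. To see this, take $v^\pm(0)=0$ and $v^\pm(1)=1$ where the conditional average effect is negative, and $v^\pm\equiv0$ elsewhere.

**Remark 2 (Mistaken take-up).** Suppose $D$ is an offer, the decision to accept is a function of $T$, and people who decline are unaffected. Decliners then have $W=0$, so $\eta(0)$ is the share who accept against their own interest. A positive $\eta_L(0)$ refutes rational take-up for every information structure and every assignment of admissible preferences.

Pointwise bounds do not describe which distributions of $W$ are possible. The next result does. For bounded continuous real functions $a,b$ of $(x,w,r)$, write $v^r_{x,w}=a(x,w,r)u^r+b(x,w,r)$. For continuous $\psi$ on $[-1,1]$, define

$$h(\psi)=\inf_{a,b}\ \mathbb E\Big[\max_{w,r}v^r_{X,w}(Y(1)-w)+\max_{w,r}\big\{\psi(w)-v^r_{X,w}(Y(0))\big\}\Big],$$

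where the maxima run over $w\in[-1,1]$ and $r\in\{-,+\}$.

**Theorem 2 (The whole distribution).** A probability law $G$ on $[-1,1]$ is the law of $W$ in a compatible population if and only if

$$\int\psi\,dG\le h(\psi)\quad\text{for every continuous }\psi.$$

Every such $G$ arises in a compatible population in which each person has utility $u^-$ or $u^+$.

Consequently, a functional-form restriction that keeps the two extreme utilities has no identifying power for any feature of the distribution of $W$. For example, if $u^-$ and $u^+$ have constant relative risk aversion, assuming that everyone does adds nothing.

### 2.1 Conditions for Informative Bounds

Theorem 1 gives an exact criterion. One has $\eta_L(\delta)>0$ if and only if some bounded rule satisfies

$$\mathbb E\big[\min_rv^r(Y(0))\big]>\mathbb E\big[\max_rv^r(Y(1)-\delta)\big].\tag{4}$$

Indeed, $1-R_\delta(\beta)$ is at most the difference between the two sides. Conversely, replacing each $v^r$ by $1/2+tv^r$ for small $t>0$ makes the truncation in the losses inactive. Then $1-R_\delta$ equals $t$ times that difference.

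Condition (4) is stronger than requiring every admissible utility to prefer the control distribution, as Section 5 shows. It becomes harder to satisfy as the range widens. Risk aversion alone is not enough.

**Proposition 1 (No cap, no conclusion).** Suppose that, given $X$, the supports of $Y(0)$ and $Y(1)$ have the same lower endpoint and neither law has an atom there. Allow every utility $-e^{-Ay}$ with $A>0$. Then the data are generated by a population with $W>0$ almost surely, and also by one with $W<0$ almost surely.

*Proof.* Make the outcomes independent given $X$, and let $T=(X,Y(1))$. As $A\to\infty$, the certainty equivalent of $Y(0)$ tends to the common lower endpoint. That endpoint is strictly below $Y(1)$. Give each person the smallest positive integer $A$ at which she strictly prefers treatment. For the second population, exchange the arms. ∎

The first population regards treatment as insurance. For an investment loan, a researcher may prefer to exclude that possibility directly.

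**Assumption 3 (Treatment does not reduce risk).** Utilities are strictly increasing and concave on $\mathbb R$. Conditional on $T$, the variable $Y(1)-\mathbb E[Y(1)\mid T]$ dominates $Y(0)-\mathbb E[Y(0)\mid T]$ in the convex order.

**Theorem 3 (Sharp bound without a cap).** Under Assumptions 1 and 3, the smallest value of $\eta(\delta)$ consistent with the data is

$$\sup_{s,\,\sigma>0}\ \mathbb E\left[\min\Big\{1,\Big(\frac{Y(0)-s(X)}{\sigma(X)}\Big)_+\Big\}-\Big(\frac{Y(1)-\delta-s(X)}{\sigma(X)}\Big)_+\right],$$

where $s$ and $\sigma$ range over measurable functions.

The rest of the paper maintains Assumptions 1 and 2.

## 3 Finite-Sample Inference with Sample-Splitting

Every rule gives a valid bound. As in Fava (2024) and Ji, Lei and Spector (2026), one can therefore learn a rule on one sample and evaluate it on another. Here the learning problem is convex in the rule. The new difficulty is that good rules may have arbitrarily steep slopes, so the loss has no fixed upper bound.

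**Definition 1 (Sample-splitting limit).** Fix $\delta\in[-1,1]$, $\epsilon>0$ and $\alpha\in(0,1)$.

1. Use an auxiliary sample to choose any measurable rule $\hat\beta$ with $a^\pm\ge0$.
2. In an independent i.i.d. sample of size $n$, compute
$$L_i=\frac{D_i}{\pi}\,\ell_1(Y_i-\delta;\hat\beta(X_i))+\frac{1-D_i}{1-\pi}\,\ell_0(Y_i;\hat\beta(X_i)).$$
3. Report
$$\hat\eta=1-\frac1n\sum_{i=1}^nL_i-\epsilon-\frac{2K\log(1/\alpha)}{Bn\epsilon}.$$

**Theorem 4 (Finite-sample validity).** For every sample size and every learning algorithm,

$$P\big(\hat\eta\le\eta_L(\delta+\epsilon)\big)\ge1-\alpha.$$

To bound the share harmed, take $\delta=-\epsilon$. Exchanging the roles of the arms gives an upper confidence limit for $\eta_U(\delta-\epsilon)$.

With $\epsilon=\sqrt{2K\log(1/\alpha)/(Bn)}$,

$$\mathbb E[\hat\eta\mid\hat\beta]=\eta_L(\delta)-\big\{R_\delta(\hat\beta)-\inf_\beta R_\delta(\beta)\big\}-2\epsilon.$$

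The cost is thus the learner's excess risk, together with allowances of order $n^{-1/2}$ in the threshold and in the share.

Confidence limits for realized effects need no shift in the threshold. For ex ante effects, a prize too rare to appear in the sample can justify a small loss for many people. The next theorem quantifies this.

**Theorem 5 (The allowance is necessary).** Let $\alpha<1/2$, $n\ge\log(1/(2\alpha))$ and $0<\epsilon\le1/(2K)$. Suppose a statistic $\check\eta$ of $n$ observations satisfies $P(\check\eta\le\eta(0))\ge1-\alpha$ in every population. Then there is a population without covariates, with $\eta_L(-\epsilon)=1$, in which

$$\check\eta\le1-\min\Big\{1,\frac{\log(1/(2\alpha))}{4Kn\epsilon}\Big\}$$

with probability at least $1/2$.

The product of the two allowances must therefore be of order at least $\log(1/\alpha)/n$. For fixed $K$ and $B$, Theorem 4 attains that order.

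## 4 Simultaneous Inference without Sample-Splitting

The construction behind Theorem 5 shows that $\eta_L(0)$ is not uniformly continuous in the distribution of the data. The curve $\eta_L(\cdot)$ is nevertheless Lipschitz in suitable metrics.

Recall that the Lévy distance $d(F,G)$ between nondecreasing functions is the infimum of $c>0$ such that

$$F(\delta-c)-c\le G(\delta)\le F(\delta+c)+c\quad\text{for all }\delta.$$

Consider two experiments with the same law of $X$ and conditional outcome distribution functions $F_j$ and $F_j^\circ$. Define

$$H^2=\mathbb E\sum_{j=0}^1\int_0^1\Big[\big(\sqrt{F_j}-\sqrt{F_j^\circ}\big)^2+\big(\sqrt{1-F_j}-\sqrt{1-F_j^\circ}\big)^2\Big]dy,$$

with all functions evaluated at $(y\mid X)$.

**Theorem 6 (Stability and a simultaneous band).**

(i) The sharp bounds in the two experiments satisfy $d(\eta_L,\eta_L^\circ)\le KH$ and $d(\eta_U,\eta_U^\circ)\le KH$.

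(ii) Suppose $X$ takes $k$ values. Compute $\hat\eta_L$ and $\hat\eta_U$ from (2), using the empirical cell frequencies and the empirical outcome distributions within each cell and arm. For an empty arm within a cell, use any law on $[0,1]$. Put

$$c=2\sqrt{\frac{k}{\alpha n\pi(1-\pi)}}.$$

With probability at least $1-\alpha$, simultaneously for all ranges $(A^-,A^+)$ and their constants $K$,

$$d(\hat\eta_L,\eta_L)\le Kc,\qquad d(\hat\eta_U,\eta_U)\le Kc.$$

On the same event, for all $\delta$ and all compatible populations,

$$\hat\eta_L(\delta-Kc)-Kc\ \le\ \eta(\delta)\ \le\ \hat\eta_U(\delta+Kc)+Kc.$$

Each empirical bound is a linear program with four coefficients per cell. The risk-aversion range may be chosen after seeing the data, so one can report the widest range under which harm remains significant. Richer covariates can be coarsened in advance without losing validity. By Theorem 5, the rate $n^{-1/2}$ is optimal for fixed $k$.

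## 5 Two Examples

Let $A^-=0$, and let $A^+=2\log3$ on $[-1,2]$. Rescaling the utilities to equal $0$ at $0$ and $1$ at $1$ gives $u^-(1/2)=1/2$ and $u^+(1/2)=3/4$. There are no covariates.

**Example 1 (Part of the harm survives).** Let $Y(0)=1/2$, and let $Y(1)$ equal $1$ with probability $0.3$ and $0$ otherwise. Exactly 70% of people lose.

Anyone who weakly prefers treatment must have a success probability of at least $1/2$. At most 60% can be in that position, and a risk-neutral group holding all the successes attains this limit. Thus $\eta_L(0)=0.4$.

**Example 2 (A dominated treatment that harms nobody).** Suppose the outcome distributions are as follows.

| Outcome | $0$ | $1/2$ | $1$ |
|---|---|---|---|
| Treatment | $1/4$ | $1/2$ | $1/4$ |
| Control | $1/8$ | $1/2$ | $3/8$ |

The control first-order stochastically dominates the treatment, and the Makarov lower bound on realized harm is $1/8$. If everyone shares one utility $u$, whichever it is, at least $1/8$ are also harmed ex ante. This follows by taking $v=u$, rescaled as above.

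With heterogeneous preferences, $\eta_L(0)=0$. Let half of the population be risk neutral. They receive $1/2$ under control and an even gamble on $\{0,1\}$ under treatment. Let the other half have utility $u^+$. They receive $1/2$ under treatment, and under control they receive $1$ with probability $3/4$ and $0$ otherwise.

These two groups reproduce the table, and everyone has $W=0$. Repeating an analysis for each utility in the range and reporting the weakest conclusion is therefore invalid when preferences differ across people.

## 6 Conclusion

A randomized trial can distinguish harm from bad luck without a model of what participants know. What it needs is a restriction on risk, such as a range for risk aversion or the assumption that treatment provides no insurance. Given a range, two utility functions determine the identified set, and a convex prediction loss yields sharp bounds and finite-sample confidence limits.

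The welfare criterion is expected utility of the measured outcome under correct conditional probabilities. Benefits that operate through unmeasured outcomes are outside it. The constants in the confidence limits are conservative. I have not reanalyzed the microcredit data, so how much of the realized harm found there survives as ex ante harm remains an empirical question.

## Appendix

### A.1 Comparison with Earlier Methods

The dual bounds of Ji, Lei and Spector (2026) cover targets of the form $\mathbb E f(Y(0),Y(1),X)$. The share $\eta(\delta)$ is not of this form, since it depends on latent conditional distributions and latent preferences.

With one known utility, the problem is closely related to known ones. Pooling as many losers as possible with winners is the logic of Kamenica and Gentzkow (2011) and of the buffered probability of Mafusalov and Uryasev (2018). Norton, Mafusalov and Uryasev (2017) connect buffered probability to the hinge loss. Duality for costs that depend on conditional laws is developed by Gozlan, Roberto, Samson and Tetali (2017). The use of duality here is in that tradition.

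The range of risk aversion comes from Pratt (1964) and Meyer (1977). In Meyer's comparison of two fixed lotteries, the extremal utility can switch between the two limits, so checking $u^-$ and $u^+$ is not sufficient. They suffice here because unknown information allows the population to be divided. This reduction, the resulting identified sets, and the inference theory are the contributions of this paper.

### A.2 Proofs of the Main Results

**Proof of Lemma 1.** First suppose $a^\pm\ge0$, and change variables to $z=u(y)$. The ratio $(u^-)'/u'$ is nondecreasing, and $(u^+)'/u'$ is nonincreasing. Hence $f=v^-\circ u^{-1}$ is convex and $g=v^+\circ u^{-1}$ is concave. Both are nondecreasing and continuously differentiable. I seek a nondecreasing affine function $p$ lying between them on $u(I)$.

Suppose $g\le f$ everywhere. Let $z_0$ minimize $f-g$, and let $p$ be the tangent to $f$ at $z_0$. Then $p\le f$. Minimality gives $(f'-g')(z_0)(z-z_0)\ge0$, so

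$$g(z)\le g(z_0)+g'(z_0)(z-z_0)\le p(z).$$

Otherwise, $\{f<g\}$ is an interval with endpoints $c<c'$. Let $p$ agree with $(f+g)/2$ at $c$ and $c'$. It is nondecreasing, and convexity and concavity give $f\le p\le g$ on $[c,c']$.

If the domain extends to the left of $c$, then $f(c)=g(c)=p(c)$. The convex function $f-p$ vanishes at $c$ and is nonpositive at $c'$, so it is nonnegative to the left of $c$. Similarly, $g-p$ is nonpositive there. The same argument applies to the right of $c'$.

If $a^\pm\le0$, apply this result to $-v^\pm$. If the slopes have opposite signs, one function increases and the other decreases. A constant then lies between them: their common value if the graphs meet, and a value separating their ranges otherwise. ∎

**Proof of Theorem 2.** Consider a type with utility $u$ and gain $W$ in any compatible population. Apply Lemma 1 to $v^\pm_{X,W}$ on $[-1,2]$, obtaining $v=au+b$. The expression inside the expectation defining $h$ is at least

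$$v(Y(1)-W)+\psi(W)-v(Y(0)).$$

By (1), this has conditional mean $\psi(W)$. Hence $\mathbb E\psi(W)\le h(\psi)$.

For the converse, let $\Gamma$ be the set of pairs $(\gamma_1,\gamma_0)$ of laws of $(x,y,w,r)$ such that the $(x,y)$-marginal of $\gamma_j$ is the law of $(X,Y(j))$. This set is convex, closed and tight, hence weakly compact. Define

$$\mathcal L=\int v^r_{x,w}(y-w)\,d\gamma_1+\int\{\psi(w)-v^r_{x,w}(y)\}\,d\gamma_0.$$

Choosing maximizers $(w,r)$ measurably shows that $\max_\Gamma\mathcal L$ is the expectation in the definition of $h$.

The infimum of $\mathcal L$ over $(a,b)$ is $-\infty$ unless two conditions hold. First, $\gamma_1$ and $\gamma_0$ must have the same $(x,w,r)$-marginal. Second, conditional on $(x,w,r)$, the $\gamma_1$-mean of $u^r(y-w)$ must equal the $\gamma_0$-mean of $u^r(y)$.

Let $\Gamma_0$ be the set where both hold. It is convex and closed, being defined by continuous linear equalities. It is nonempty, because perfect foresight provides a member. On $\Gamma_0$, $\mathcal L=\int\psi\,d\gamma_0$. The minimax theorem gives

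$$h(\psi)=\max_{\Gamma_0}\int\psi(w)\,d\gamma_0.$$

Thus the $w$-marginals of $\Gamma_0$ form a compact convex set with support function $h$. By separation, this set contains every $G$ satisfying the stated inequalities.

Finally, each element of $\Gamma_0$ defines a compatible population. Take $T=(x,w,r)$ with utility $u^r$, and draw the two outcomes independently from their conditional laws. In that population, $W=w$. ∎

**Proof of Theorem 3.** Replace $Y(1)$ by $Y(1)-\delta$, so that the threshold is zero.

Consider a type with $W\ge0$, and put $c=\mathbb E[Y(1)-Y(0)\mid T]$. Conditional on $T$, Assumption 3 gives

$$\mathbb Eu(Y(0))\le\mathbb Eu(Y(1))\le\mathbb Eu(Y(0)+c).$$

Hence $c\ge0$. The convex order then yields $\mathbb E(Y(1)-s)_+\ge\mathbb E(Y(0)-s)_+$ for every $s$. The integrand in the theorem therefore has conditional mean at most zero for this type. It is at most one for every type, which proves validity.

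For sharpness, fix $x$ and let $Q_1,Q_0$ be the conditional quantile functions. Let $m(x)$ be the largest $m\in[0,1]$ such that

$$\int_{1-m}^1(Q_1(t)-s)_+\,dt\ \ge\ \int_0^m(Q_0(t)-s)_+\,dt\quad\text{for all }s.\tag{5}$$

Both sides are continuous in $(m,s)$ and measurable in $x$, and a compact range of $s$ suffices. Hence $m(x)$ exists and is measurable.

Strassen's (1965) theorem states that two laws ordered by all functions $(y-s)_+$ admit a coupling in which the conditional mean of the larger variable, given the smaller, is at least the smaller. The coupling can be chosen measurably in $x$ (Leskelä and Vihola, 2017).

Apply this to the top mass $m(x)$ of $Y(1)$ and the bottom mass $m(x)$ of $Y(0)$. Let these people be risk neutral and know their group, $X$ and $Y(0)$. Couple the remaining mass arbitrarily, and give those people perfect foresight. Assumption 3 holds, and $\eta(0)\le1-\mathbb Em(X)$.

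It remains to show that the supremum in the theorem is at least $1-\mathbb Em(X)$. If $m(x)=1$, a large $s$ gives conditional value zero. Otherwise, take $m\in(m(x),1]$ and an $s$ that violates (5). Put $q_1=Q_1(1-m)$, with $Q_1(0)$ the lower endpoint of the support, and put $q_0=Q_0(m)$.

If $s<q_1$, raising $s$ to $q_1$ lowers the left side of (5) by exactly $m(q_1-s)$ and the right side by no more. I may therefore assume $s\ge q_1$. The right side is positive, so $\sigma=q_0-s>0$. The conditional objective equals

$$1-m+\frac1\sigma\left[\int_0^m(Q_0-s)_+\,dt-\int_{1-m}^1(Q_1-s)_+\,dt\right]>1-m.$$

Let $m$ decrease to $m(x)$. The objective is continuous in $(s,\sigma)$, so near-maximizers can be selected measurably from the rational pairs. Integrating over $X$ completes the proof. ∎

**Proof of Theorem 4.** Condition on the auxiliary sample. All compatible populations generate the same data, so I work in one for which

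$$m:=P(W\ge\delta+\epsilon)=1-\eta_L(\delta+\epsilon).$$

Put $\lambda=B\epsilon/(2K)$. Let $I$ be the smallest interval containing $[0,1]$ and $[-\delta,1-\delta]$. Its length is at most two.

Fix a type with $W\ge\delta+\epsilon$, and take $v=au+b$ on $I$ from Lemma 1. If $v>1$ throughout $I$, replace it by the constant $1$. If $v<0$ throughout $I$, replace it by the constant $0$. In either case set $a=0$. Then

$$L':=\frac D\pi\,v(Y-\delta)_++\frac{1-D}{1-\pi}\,(1-v(Y))_+\ \le\ L.$$

The function $v$ takes a value in $[0,1]$ somewhere on $I$, and its slope is at most $aK$. Hence $L'\le(1+2aK)/B$, and

$$1+\lambda L'\le(1+\epsilon)(1+a\epsilon).$$

Since $u'\ge1$ and $W\ge\delta+\epsilon$,

$$\mathbb E[L'\mid T]\ge1+a\,\mathbb E[u(Y(1)-\delta)-u(Y(0))\mid T]\ge1+a\epsilon.$$

The map $t\mapsto t/(1+\lambda t)$ is increasing, so this type satisfies $\mathbb E[L/(1+\lambda L)\mid T]\ge1/(1+\epsilon)$. All other types contribute a nonnegative amount. Therefore

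$$\mathbb E\frac{L}{1+\lambda L}\ge\frac m{1+\epsilon}\ge m-\epsilon.$$

Using $e^{-t}\le1-t/(1+t)$ for $t\ge0$ gives $\mathbb Ee^{-\lambda L}\le e^{-\lambda(m-\epsilon)}$. Markov's inequality now yields

$$P\Big(\frac1n\sum_iL_i<m-\epsilon-\frac{\log(1/\alpha)}{n\lambda}\Big)\le\alpha,$$

which is the claim. ∎

**Proof of Theorem 5.** Give everyone the same admissible utility $u$. Under $P$, let $Y(0)=2\epsilon$ and $Y(1)=0$. Every compatible population has $W=-2\epsilon$, so $\eta_L(-\epsilon)=1$.

Under $P'$, keep $Y(0)$ unchanged, but let $Y(1)=1$ with probability

$$p=1-(2\alpha)^{1/n}\ge\frac{\log(1/(2\alpha))}{2n},$$

and $Y(1)=0$ otherwise. Assign all these successes to a group of mass $m=\min\{1,p/(2K\epsilon)\}\ge p$, whose members know their group.

Their success probability is at least $2K\epsilon$. Since $u(1)-u(0)\ge1$ and $u(2\epsilon)-u(0)\le2K\epsilon$, they have $W\ge0$. Thus $\eta(0)\le1-m$ under $P'$.

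With $P'$-probability $(1-p)^n=2\alpha$, no sampled unit has $Y(1)=1$. Conditional on that event, the sample has its law under $P$. Validity under $P'$ therefore requires

$$\alpha\ge P'(\check\eta>1-m)\ge2\alpha\,P(\check\eta>1-m).\qquad∎$$

**Proof of Theorem 6(i).** I show that, for every $\epsilon>0$,

$$\eta_L^\circ(\delta+\epsilon)\ge\eta_L(\delta)-K^2H^2/\epsilon.\tag{6}$$

Fix a bounded rule and a covariate value. Define new coefficients through

$$\bar v^r=\frac{v^r+a^r\epsilon}{1+a^r\epsilon},\qquad \bar a^r=\frac{a^r}{1+a^r\epsilon}.$$

Since $(u^r)'\ge1$, the treated loss of the new rule at threshold $\delta+\epsilon$ is at most

$$g(y)=\max\{0,f^-(y),f^+(y)\},\qquad f^r(y)=\frac{v^r(y-\delta)}{1+a^r\epsilon}.$$

Its control loss is $\max\{0,\max_r(1-v^r(y))/(1+a^r\epsilon)\}$.

Suppose $g(y)=f^r(y)>0$. If $z<y$ and $g(z)=f^{r'}(z)$, then

$$\bar a^{r'}(y-z)\le f^{r'}(y)-f^{r'}(z)\le f^r(y)-f^r(z)\le K\bar a^r(y-z).$$

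At almost every point, $g'$ is zero or the derivative of a branch attaining the maximum. Hence $g'(z)\le K^2\bar a^r$ for almost every $z<y$.

Put $\lambda=\epsilon/K^2$. Then $\lambda g'(z)\le\epsilon\bar a^r<1$, and $1/(1-\epsilon\bar a^r)=1+a^r\epsilon$. It follows that

$$g(0)+\int_0^y\frac{g'(z)}{1-\lambda g'(z)}\,dz\ \le\ (1+a^r\epsilon)\,g(y)\ \le\ \ell_1(y-\delta;\beta).\tag{7}$$

If $g(y)=0$, the left side is zero, so the outer inequality still holds.

For $s,s^\circ\ge0$ and $0\le t<1/\lambda$,

$$ts^\circ\le\frac{ts}{1-\lambda t}+\frac{(\sqrt{s^\circ}-\sqrt s)^2}{\lambda}.$$

This follows from $(p+q)^2\le p^2/(1-\gamma)+q^2/\gamma$ with $\gamma=\lambda t$. Apply it with $t=g'(y)$, $s=1-F_1(y\mid x)$ and $s^\circ=1-F_1^\circ(y\mid x)$. Integrating and using (7) gives

$$\int g\,dF_1^\circ=g(0)+\int_0^1g'(1-F_1^\circ)\,dy
\le\int\ell_1(y-\delta;\beta)\,dF_1+\frac1\lambda\int_0^1\big(\sqrt{1-F_1^\circ}-\sqrt{1-F_1}\big)^2dy.$$

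The control loss is nonincreasing in $y$. Reflecting $y$ to $1-y$ gives the same inequality for that arm, with $F_0$ in place of $1-F_1$. Add the two inequalities, average over $X$, and minimize over rules to obtain (6).

For the upper bound, use $\bar v^r=v^r/(1+a^r\epsilon)$ at threshold $\delta-\epsilon$. Each branch of the loss is again at most the original branch divided by $1+a^r\epsilon$. The same argument gives

$$\eta_U^\circ(\delta-\epsilon)\le\eta_U(\delta)+K^2H^2/\epsilon.$$

Since $H$ is symmetric in the two experiments, letting $\epsilon$ decrease to $KH$ proves (i).

**Proof of Theorem 6(ii).** Let $p_x=P(X=x)$, and let $n_{jx}$ count the observations in arm $j$ and cell $x$. Apply (i) with the empirical conditional laws and the true weights $p_x$.

When $0<F<1$, the integrand defining $H^2$ for one arm is at most $(\hat F-F)^2/\{F(1-F)\}$. Given $n_{jx}\ge1$, its expectation is therefore at most $1/n_{jx}$. When $F\in\{0,1\}$ and $n_{jx}\ge1$, the integrand is zero almost surely. It never exceeds two, so the bound $2/(n_{jx}+1)$ covers all cases.

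A binomial variable $N$ with parameters $(n,p)$ satisfies $\mathbb E[1/(N+1)]\le1/(np)$. Hence

$$\mathbb EH^2\le\frac{2k}{n\pi(1-\pi)}.$$

The cell-level bounds lie in $[0,1]$. Replacing $p_x$ by the empirical frequencies therefore changes either curve by at most $V=\frac12\sum_x|\hat p_x-p_x|$. By Cauchy–Schwarz, $\mathbb EV^2\le k/(4n)$. Minkowski's inequality gives

$$\mathbb E(H+V)^2\le\frac{4k}{n\pi(1-\pi)}.$$

Thus $H+V<c$ with probability at least $1-\alpha$. This event does not depend on the risk-aversion range. On it, both Lévy distances are at most $KH+V<Kc$, and Theorem 1 gives the band. ∎
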